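\documentclass[11pt]{article}
\usepackage{fullpage,times,booktabs}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tlO}{\tilde{\mathcal{O}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Nh}{\widehat N}
\newcommand{\Ph}{\widehat P}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\textbf{Sharp Self-Play in General-sum Markov Games\\ without Resets}}
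\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In zero-sum Markov games, model-based self-play needs a number of samples that is linear in the number of states. The proofs compare each estimated value function with the unique minimax value. General-sum games have no such reference point, and the known guarantees for learning their Markov Nash equilibria by exploration are quadratic in the number of states, even when the game can be restarted.

We remove this extra factor from the leading term, even when the game can never be restarted. In any discounted general-sum game with $S$ states, $A$ joint actions and effective horizon $H$, our algorithm plays stationary policies along a single trajectory of length $T$ and has Nash regret $\tlO(\sqrt{H^3SAT}+H^2S^2A^2)$. It needs no mixing or reachability assumption, and the leading term is unimprovable already for one player. In episodic games with a stationary kernel and total reward at most one, we obtain regret $\tlO(\sqrt{SAK})$ for every number of episodes $K$. This improves the sample complexity $\tlO(H^4S^2A/\epsilon^2)$ of Liu, Yu, Bai and Jin to the optimal $\tlO(H^3SA/\epsilon^2)$. The same bounds hold for correlated and coarse correlated equilibria. The proofs combine an estimator with Bernstein-type error on adaptively chosen value functions and a loop erasure of the trajectory, which separates the samples from their effect on later play.
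\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning, several players look for an equilibrium of an unknown Markov game by playing it. A \emph{model-based} learner estimates the transitions, plans in the estimated game, and plays the result. Its main statistical difficulty is that the planner's value functions depend on the samples that are used to evaluate them. A concentration bound that holds for all value functions at once avoids the difficulty, but it multiplies the sample complexity by the number of states $S$.

\citet{liu2021} removed this factor in two-player zero-sum games. Their argument traps the estimated values around the minimax value, which is not random. For general-sum games with $A$ joint actions and horizon $H$ they proved a bound of $\tlO(H^4S^2A/\epsilon^2)$ episodes, and asked whether $S$ can replace $S^2$. The zero-sum argument does not transfer. Equilibrium values of a general-sum game are not unique, and they are neither monotone nor continuous in the model.

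The classical setting for general-sum learning \citep{hu2003} is harder still. There the players follow one trajectory of a discounted game and cannot restart it. Even a sample that is withheld from the planner then affects the plan. It determines where the players go next, hence which states they learn about, hence which equilibrium they compute. We study the following question.
\begin{quote}\centering
\emph{Can an equilibrium of a general-sum game be learned at the single-agent rate,\\ even from a single trajectory?}
\end{quote}

\begin{table}[t]
\centering\small
\caption{Regret up to logarithmic factors. The regret of \citet{he2021} evaluates the learner's future play instead of its current policy. The bound of \citet{zhou2026} has no $\log H$ factor, whereas ours does.}\label{tab}
\begin{tabular}{llll}
\toprule
Setting & Source & Games & Regret\\
\midrule
Discounted, & \citet{he2021} & one player & $\sqrt{H^3SAT}$ + lower order\\
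no resets & \textbf{Theorem~\ref{thm:main}} & general-sum & $\sqrt{H^3SAT}+H^2S^2A^2$\\
\midrule
Episodic, & \citet{zhang2024} & one player & $\sqrt{H^3SAK}$\\
step-dependent kernel, & \citet{liu2021} & zero-sum & $\sqrt{H^3SAK}+H^3S^2A$\\
rewards in $[0,1]$ & \citet{liu2021} & general-sum & $\sqrt{H^4S^2AK}$\\
 & \textbf{Corollary~\ref{cor}} & general-sum & $\sqrt{H^3SAK}$\\
\midrule
Episodic, & \citet{zhang2021} & one player & $\sqrt{SAK}+S^2A$\\
stationary kernel, & \citet{zhou2026} & one player & $\sqrt{SAK}+S^8A^3$\\
total reward $\le1$ & \textbf{Theorem~\ref{thm:epi}} & general-sum & $\sqrt{SAK}$\\
\bottomrule
\end{tabular}
\end{table}

We answer it positively. Table~\ref{tab} compares our results with earlier ones.
\begin{itemize}
\item Our algorithm \emph{Loop-Erased Self-Play} learns stationary Nash equilibria of any discounted game from one trajectory, with regret $\tlO(\sqrt{H^3SAT}+H^2S^2A^2)$. A lower bound matches the leading term (Section~\ref{sec:main}).
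\item With resets, the lower-order term disappears, and we get regret $\tlO(\sqrt{SAK})$ for all $K$ when the total reward is at most one. This settles the question of \citet{liu2021} and also saves a factor $H$ (Section~\ref{sec:epi}).
\item Both algorithms use a deterministic estimator, \emph{Telescope}, that evaluates adaptively chosen value functions as accurately as fixed ones, up to logarithmic factors (Section~\ref{sec:est}).
\end{itemize}

\subsection{Related work}

\paragraph{Markov games.}
Nash Q-learning \citep{hu2003} converges asymptotically under conditions on the stage games. R-max \citep{brafman2002} has polynomial guarantees in zero-sum games, and our form of optimism is a softened version of its rule. Correlated and coarse correlated equilibria can be learned without depending on the number of joint actions. V-learning \citep{jin2021} does this with linear dependence on $S$, but its output is not Markov. The Markov outputs of \citet{daskalakis2023,wang2023} cost at least $S^2$, and \citet{li2022} use a simulator. None of these results gives general-sum Nash equilibria.

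\paragraph{Single-agent RL.}
\citet{zhang2024} removed all lower-order terms for step-dependent kernels, using the independence of different steps. That independence is absent for a stationary kernel, and the bounds of \citet{zhang2021,zhou2026} have additive terms of at least $S^2A$. \citet{he2021} found the optimal leading term for discounted MDPs without resets.

\paragraph{Adaptive data analysis.}
\citet{bassily2016} answer $k$ adaptive queries on a domain of size $S$ to accuracy $\epsilon$ with $\tlO(\sqrt{\log S}\log k/\epsilon^3)$ samples. \citet{lyu2024} show that the exponent $3$ is needed if the answers must also be close to the empirical means. The closest work to our estimator is that of \citet{gribelyuk2026}, who reach $\tlO(\sqrt k/\epsilon+1/\epsilon^2)$ by reweighting samples and correcting inaccurate predictions. We claim no priority for the exponent $2$. What we need is variance-dependent error, logarithmic dependence on $k$, and tolerance to corrupted samples, all at once. Our estimator borrows updating only on mistakes from \citet{hardt2010}, description-length union bounds from \citet{dwork2015}, and potential-based prediction from \citet{cover1965,orabona2016}. Loop erasure is a standard tool in probability \citep{wilson1996,lawler2010}.

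\section{Preliminaries}

There are $m$ players and a set $\cS$ of $S$ states. The joint action space is $\cA=\cA_1\times\dots\times\cA_m$, and $A=|\cA|$. We call $z=(s,\bm a)$ a \emph{row}. The unknown distribution of the next state is $P_z$, and $P_zV$ and $\Var_zV$ are the mean and variance of $V$ under it. As in the algorithms of \citet{liu2021}, rewards are known and one learner controls all players.

\paragraph{Policy, value function.}
In a \emph{discounted} game, player $i$ has rewards $r_i(z)\in[0,1]$, the discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. A stationary policy $\pi$ maps each state to a distribution on $\cA$, and $V_i^\pi(s)$ is its expected discounted reward.

An \emph{episodic} game lasts $H$ steps. The rewards $r_{h,i}(z)\ge0$ and the policy may depend on the step $h$, and $V_i^\pi(s)$ is the expected total reward from state $s$ at step $1$. The initial states $s_1^1,\dots,s_1^K$ are arbitrary but fixed in advance. We assume that each player's total reward is at most $1$ on every feasible trajectory from them, and we put $T=KH$.

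In both models we write $[\D_\pi Q](s)=\E_{\bm a\sim\pi(\cdot|s)}Q(s,\bm a)$.

\paragraph{Equilibria.}
A strategy modification $\phi$ of player $i$ gives a map $\cA_i\to\cA_i$ for each state (and step). The policy $\phi\diamond\pi$ applies this map to the action that $\pi$ draws for player $i$. For correlated equilibrium (CE), $\Phi_i$ is the set of all modifications. For coarse correlated equilibrium (CCE) and Nash equilibrium, $\Phi_i$ contains those made of constant maps. For Nash equilibrium all policies must also be product policies. We fix one of the three notions and define
\[
\gap(\pi,s)=\max_{i\in[m]}\max_{\phi\in\Phi_i}\big(V_i^{\phi\diamond\pi}(s)-V_i^\pi(s)\big)_+ .
\]

\paragraph{Learning objective.}
In a discounted game the learner follows one trajectory and draws $\bm a_t\sim\pi_t(\cdot|s_t)$, where $\pi_t$ is a stationary policy. In an episodic game it plays $\pi^k$ in episode $k$. The two regrets are
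\[
\Reg(T)=\sum_{t=1}^T\gap(\pi_t,s_t),\qquad \Reg(K)=\sum_{k=1}^K\gap(\pi^k,s_1^k).
\]

\section{Estimation under Adaptive Queries}\label{sec:est}

\subsection{Problem formulation}
There is a finite set $\mathcal J$ of \emph{sources}. Source $j$ has an unknown distribution $q_j$ on $\cS$ and a known size $n_j$. Let $\cX=\mathcal J\times\cS$, fix an integer $W\ge\max\{16,|\cX|,\sum_jn_j\}$, and put
\begin{equation}\label{eq:par}
L=\lceil\log_2W\rceil,\quad \iota=\lceil10\log W\rceil,\quad c_0=\frac1{200},\quad
\alpha=\frac{c_0}{\iota},\quad \theta=\frac{c_0}{\iota^{3/2}},\quad \Lambda=\frac{2500L^4}{\alpha^2}=\cO(\iota^6).
\end{equation}
The data are divided into batches with \emph{labels} $b\in[L]^2$. Let $\omega_0$ and $(\omega_b)_{b\in[L]^2}$ be independent random objects. Each $\omega_b$ determines a family of independent \emph{clean} samples, $n_j$ from $q_j$ for every $j$. Their histogram on $\cX$ is $N_b$.

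An analyst asks at most $W$ queries $(j,v)$ with $v\in[0,1]^{\cS}$, and receives for each an interval that should contain the mean $q_jv$. The estimator does not see $N_b$. With each query on source $j$ it is shown an \emph{observed} histogram $\Nh_b(j,\cdot)$ for every label. We make two assumptions, in which the functions may depend on all the $q_j$.
\begin{itemize}
\item[(C1)] Each query is a function of $\omega_0$ and the earlier intervals.
\item[(C2)] Each observed histogram with label $b$ is a function of $\omega_0$, $\omega_b$ and the earlier intervals.
\end{itemize}
Given a known $\kappa\ge0$, a query is \emph{$\kappa$-clean} if $\|\Nh_b(j,\cdot)-N_b(j,\cdot)\|_1\le\kappa$ for all $b$.

\subsection{Algorithm description}
Algorithm~\ref{alg:est} keeps a \emph{tracker} $(w_b,G_b)\in\mathbb R^{\cX}\times\mathbb R^{\cX}$ for each label $b=(d,\ell)$. It uses the convention $N_{d,0}=\Nh_{d,0}=0$ and the potential
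\[
\Psi(w,G)=\frac1{|\cX|}\sum_{x\in\cX}\sqrt{\frac{g_0}{G(x)}}\exp\Big(\frac{w(x)^2}{2G(x)}\Big),\qquad g_0=\frac{\theta^2}{W}.
\]
Products and squares of vectors are entrywise.

\begin{algorithm}[t]
\caption{Telescope}\label{alg:est}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $w_b\gets0$ and $G_b\gets g_0\bm1$ for all $b$; $\cX_1\gets\cX$; $\cX_2,\dots,\cX_{L+1}\gets\emptyset$.
\STATE \textbf{procedure} $\textsc{Mean}(j,f,\sigma)$:
\STATE $u\gets\alpha f/(\sigma\sqrt{n_j})$ on $\{j\}\times\cS$, and $u\gets0$ elsewhere.
\LOOP
\FOR{$b=(d,\ell)\in[L]^2$}
\STATE $u_d\gets u\bm1_{\cX_d}$;\quad $y_b\gets\frac12[\Psi(w_b+u_d,G_b+u_d^2)-\Psi(w_b-u_d,G_b+u_d^2)]$.
\STATE $e_b\gets\ip{\Nh_{d,\ell}-\Nh_{d,\ell-1},u_d}-y_b$.
\ENDFOR
\STATE If $|e_b|\le3$ for all $b$, \textbf{return} $\sigma\sum_by_b/(\alpha\sqrt{n_j})$.
\STATE \emph{Update} the first $b=(d,\ell)$ with $|e_b|>3$: $w_b\gets w_b+\mathrm{sign}(e_b)u_d$, $G_b\gets G_b+u_d^2$.
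\STATE Move each $x\in\cX_d$ with $G_b(x)>\theta^2$ to $\cX_{d+1}$. Abort if $W$ updates have been made in total.
\ENDLOOP
\STATE \textbf{procedure} $\textsc{Interval}(j,v)$:
\STATE $\zeta\gets5L^2/(\alpha\sqrt{n_j})$;\quad $c\gets0$;\quad $\sigma\gets\max\{1,(\kappa+1)\zeta\}$.
\LOOP
\STATE $c\gets c+\textsc{Mean}(j,v-c,\sigma)$, clipped to $[0,1]$.
\STATE If $\sigma<50(\kappa+1)\zeta$, \textbf{return} $[c-\zeta\sigma,c+\zeta\sigma]$.\label{line:first}
\STATE If $\textsc{Mean}(j,(v-c)^2,2\sigma)>\sigma^2/8$, \textbf{return} $[c-\zeta\sigma,c+\zeta\sigma]$.\label{line:second}
\STATE $\sigma\gets\sigma/2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Telescoping.}
We write the last batch as $N_{d,L}=\sum_{\ell}(N_{d,\ell}-N_{d,\ell-1})$, and tracker $(d,\ell)$ predicts the $\ell$-th difference. A batch affects the answers only through the updates of two trackers. For $\ell\ge2$ the difference has mean zero, so the analyst can force many updates only by learning a lot about two batches. We show that tracker $\ell$ is therefore updated at most one eighth as often as tracker $\ell-1$. The last tracker is never updated, and the last batch behaves like a fresh sample.

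\paragraph{Stages.}
A variance-dependent bound requires $\|w_b\|_\infty$ to stay small. Points that take part in many updates are thus moved to the next \emph{stage} $d+1$, which has its own batches. Each stage passes on at most half of its mass.

\subsection{Theoretical guarantees}
\begin{theorem}[Telescope]\label{thm:est}
Assume (C1) and (C2). With probability at least $1-1/W$, the following holds for as long as all queries are $\kappa$-clean. Algorithm~\ref{alg:est} does not abort, and $\textsc{Interval}(j,v)$ contains $q_jv$ and has length at most
\[
\sqrt{\Lambda\Var_{q_j}(v)/n_j}+\Lambda(\kappa+1)/n_j .
\]
\end{theorem}
It matters below that $\kappa$ enters as $\kappa/n_j$ and not as $\sqrt{\kappa/n_j}$. The proof is in Appendix~\ref{app:est}.

\section{Learning without Resets}\label{sec:main}

\subsection{Algorithm description}
Fix $T\ge2$, a failure probability $p\in(0,1]$ and a parameter $\eta\in(0,1/8]$. The sources are the pairs $(z,n)$ with $n\in\{2,4,8,\dots\}$ and $n\le T$. Source $(z,n)$ has distribution $P_z$ and size $n$. We use \eqref{eq:par} with
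\begin{equation}\label{eq:par2}
\begin{gathered}
W=\lceil16mS^3A^2T^2/p\rceil,\qquad R=25L^2\iota,\qquad J=SAR(1+\lfloor\log_2T\rfloor),\\
\kappa=7J\iota^2,\qquad B=\Lambda(1/\eta+2\kappa).
\end{gathered}
\end{equation}
Each row has a current size $n_z$. For $V\in[0,2]^{\cS}$, let $I_z(V)=2\cdot\textsc{Interval}((z,n_z),V/2)$ if $n_z>1$, and $I_z(V)=[0,2]$ otherwise.

\paragraph{Segments and loops.}
Each step taken from row $z$ \emph{rings} with probability $1/n_z$, by an independent coin. A \emph{segment} of the trajectory ends after its first ringing step. We regard a step as a tuple (state, action, coin, next state).

Let $y_1$ be the first state of a segment. Given $y_i$, let $\mathsf e_i$ be the last step of the segment that is taken from $y_i$. If $\mathsf e_i$ does not ring, let $y_{i+1}$ be its next state. The steps $\mathsf e_1,\mathsf e_2,\dots$ form the \emph{skeleton}. It leaves each state at most once and ends with the ringing step. All other steps of the segment are \emph{loop steps}.

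\paragraph{Planning.}
Given a model $\Ph$, define an optimistic game with discount $\gamma$ as follows. Put $\varepsilon_z=\min\{1,B/n_z\}$. Row $z$ pays $2\varepsilon_z+(1-\varepsilon_z)r_i(z)/H$ to player $i$. With probability $\varepsilon_z$ the game then ends, and otherwise it moves according to $\Ph_z$. All values of this game lie in $[0,2]$.

A \emph{planner} returns a stationary policy $\pi$ of this game and its values $(V_i,Q_i)$, such that $\pi(\cdot|s)$ is an equilibrium of the one-step game $(Q_i(s,\cdot))_{i\in[m]}$ at every $s$. Such a policy exists \citep{fink1964}, and we allow any measurable choice. The routine \textsc{Plan} repeats two steps.
\begin{enumerate}
\item Call the planner and compute $I_z(V_i)$ for all $z$ and $i$. If every $\Ph_zV_i$ is within $1/T$ of $I_z(V_i)$, return $\pi$.
\item Otherwise take the first violated pair $(z,i)$. Replace $\Ph_z$ by its Euclidean projection onto the set of distributions $q$ with $qV_i\in I_z(V_i)$.
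\end{enumerate}

\begin{algorithm}[t]
\caption{Loop-Erased Self-Play}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} for all $z$, $n_z\gets1$, $c_z\gets0$, $\Ph_z\gets$ uniform; empty buffers $\mathcal B_{b,z}$; $\pi\gets\textsc{Plan}$.
\LOOP
\STATE Draw a uniform label $b\in[L]^2$. Play $\pi$ for one segment from the current state.
\STATE For each loop step, in order, append its next state to $\mathcal B_{b,z'}$, where $z'$ is its row.
\STATE Let $z$ be the row of the ringing step, and set $c_z\gets c_z+1$.
\IF{$c_z=R$}
\STATE $n_z\gets2n_z$;\quad $c_z\gets0$.
\STATE For each label $b'$, let $\Nh_{b'}((z,n_z),\cdot)$ be the histogram of the first $n_z$ entries of $\mathcal B_{b',z}$ (all of them, if there are fewer). Empty $\mathcal B_{b',z}$.
\STATE $\pi\gets\textsc{Plan}$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} \emph{halts}, and keeps its last policy, if some $n_z$ exceeds $T$. It also halts if Telescope aborts, if it would ask more than $W$ queries, or if a projection set is empty. So it plays at most $J$ segments.

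\subsubsection{Overview of techniques}

\paragraph{Loop erasure.}
Condition (C1) requires that the samples reach the planner only through Telescope. In a standard algorithm they also reach it through the visit counts and the current state. Algorithm~\ref{alg:main} uses rings in place of visit counts. The ringing row and the state where the next segment starts are both determined by the skeleton, while the data come only from the loops. Given the skeleton, the loops have no further effect on where play goes.

\paragraph{The price of conditioning.}
Loop steps are biased, because a loop must return to where it began. Our key estimate (Lemma~\ref{lem:loop}) shows that the bias is small in every Markov chain. The loop steps of a segment can be coupled with clean samples so that each row has at most $\log T$ mismatches in expectation. A row that is revisited often has little bias per visit, and a row that is rarely revisited gives few samples. Over all segments, this gives $\kappa=\tlO(SA)$.

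\paragraph{Optimism without a reference value.}
The exit probabilities $\varepsilon_z$ cover the estimation error except for a term $\eta\Var_zV_i$. The transformations $v\mapsto v-\eta v^2$ and $v\mapsto v+2\eta v^2$ absorb this term. The analysis never compares $V_i$ with an equilibrium value of the true game.

\subsection{Theoretical guarantees}

\begin{theorem}[Loop-Erased Self-Play]\label{thm:main}
Fix any discounted game, any initial state, and one of the notions Nash, CE or CCE. Each of the following holds for Algorithm~\ref{alg:main} with probability at least $1-p$.
\begin{itemize}
\item If $\eta=\min\{1/8,\iota^6\sqrt{HSA/T}\}$, then $\Reg(T)\le\cO(\iota^6\sqrt{H^3SAT}+\iota^{17}H^2S^2A^2)$.
\item If $\eta=\epsilon/(24H)$ with $\epsilon\in(0,H]$, then the number of steps $t\le T$ with $\gap(\pi_t,s_t)>\epsilon$ is $\cO(\iota^{11}H^3SA/\epsilon^2+\iota^{17}H^2S^2A^2/\epsilon)$.
\end{itemize}
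\end{theorem}

The algorithm makes polynomially many planner calls. The planner itself need not be efficient, since computing even a stationary CCE is PPAD-hard \citep{daskalakis2023}. We have not tried to optimize the powers of $\iota$. The leading term is optimal in $H$, $S$, $A$ and $T$, by a standard construction in the style of \citet{jaksch2010,he2021}.

\begin{proposition}[Lower bound]\label{prop:lb}
Let $S,A,H\ge2$ and let $T$ be large enough in terms of $S,A,H$. Every algorithm has $\E\,\Reg(T)\ge\Omega(\sqrt{H^3SAT})$ on some one-player discounted game.
\end{proposition}
Both results are proved in Appendix~\ref{app:main}.

\section{Episodic Markov Games}\label{sec:epi}

\subsection{Algorithm description}
With resets, separate episodes can take the roles of skeleton and loops, so there is no bias. We use \eqref{eq:par2} with $\kappa=0$, and change Algorithm~\ref{alg:main} in two places.

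\paragraph{Data collection.}
Each episode draws a uniform label $b\in\{0\}\cup[L]^2$. If $b=0$, the episode stores no data, and its first ringing step (if there is one) increments the counter of its row. If $b\ne0$, all transitions are appended to the buffers with label $b$, and no counter changes.

\paragraph{Planning.}
\textsc{Plan} is one backward pass. Starting from $V_{H+1,i}=0$, it sets
\begin{equation}\label{eq:vi}
Q_{h,i}(z)=\min\{1,\;r_{h,i}(z)+\max I_z(V_{h+1,i})\},\qquad V_{h,i}=\D_{\pi_h}Q_{h,i},
\end{equation}
where $\pi_h(\cdot|s)$ is any equilibrium of $(Q_{h,i}(s,\cdot))_{i\in[m]}$. For CE and CCE, finding one is a linear program.

\subsection{Theoretical guarantees}

\begin{theorem}[Episodic regret]\label{thm:epi}
Fix one of the notions Nash, CE or CCE, and let $\eta=\min\{1/8,\iota^7\sqrt{SA/K}\}$. With probability at least $1-p$, the episodic algorithm has $\Reg(K)\le\cO(\iota^7\sqrt{SAK})$.
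\end{theorem}

\begin{corollary}\label{cor}
Consider the model of \citet{liu2021}, with step-dependent kernels, rewards in $[0,1]$ and a fixed initial state. For each of the three notions, with probability at least $1-p$,
\begin{itemize}
\item regret $\tlO(\sqrt{H^3SAK})$ is achievable for every $K$;
\item for every $\epsilon\in(0,H]$, a Markov policy with gap at most $\epsilon$ can be found in $\tlO(H^3SA/\epsilon^2)$ episodes.
\end{itemize}
\end{corollary}
Both bounds match the one-player lower bounds of \citet{domingues2021} up to logarithmic factors. The proofs are in Appendix~\ref{app:epi}.

\section{Conclusion}
We showed that Markov equilibria of general-sum games can be learned at the rate of an MDP on the joint action space, up to logarithmic factors. This holds for every sample size when the game can be restarted, and up to a lower-order term when it cannot. Our optimality claims concern the total number $A$ of joint actions, and CE and CCE admit other trade-offs in the individual action counts. Two questions remain. Can the term $H^2S^2A^2$ in Theorem~\ref{thm:main} be made linear in $SA$? Does Theorem~\ref{thm:epi} hold when the initial states are chosen by an adversary who sees the data?

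\appendix

\section{Concentration Inequalities}

Let $N$ be the histogram of independent samples and let $\lambda=\E N$. For a fixed vector $f$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
|\ip{N-\lambda,f}|\le\sqrt{2t\ip{\lambda,f^2}}+2t\|f\|_\infty .
\end{equation}
We also need two standard facts about sequences adapted to a filtration $(\cF_k)$.

\begin{lemma}\label{lem:tail}
Let $\xi_k\in[0,1]$ and $M\ge1$, and suppose $\E[\sum_{k'>k}\xi_{k'}\mid\cF_k]\le M$ for all $k\ge0$. Then $\sum_k\xi_k\le3M\iota$ with probability at least $1-2^{-\iota}$.
\end{lemma}
\begin{proof}
Cut the sequence into blocks, closing a block as soon as its sum reaches $2M$. Each block has sum at most $3M$. The hypothesis extends to stopping times, so by Markov's inequality each block closes with conditional probability at most $1/2$. A total above $3M\iota$ needs $\iota$ closed blocks.
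\end{proof}

\begin{lemma}\label{lem:comp}
Let $X_k,Y_k\in[0,1]$ satisfy $\E[X_k|\cF_{k-1}]\le\beta\,\E[Y_k|\cF_{k-1}]$. With probability at least $1-2e^{-\iota}$, all partial sums satisfy $\sum X_k\le4\beta(\sum Y_k+\iota)+\iota$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So the exponentials of $\sum(X_k-2\E[X_k|\cF_{k-1}])$ and $\sum(\frac12\E[Y_k|\cF_{k-1}]-Y_k)$ are supermartingales. By Ville's inequality, each of these sums stays below $\iota$ with probability at least $1-e^{-\iota}$. Combine the two bounds.
\end{proof}

\section{Proof for Section~\ref{sec:est} -- Estimation under Adaptive Queries}\label{app:est}

Let $\lambda(j,s)=n_jq_j(s)$, so that $\E N_b=\lambda$ and $\|N_b\|_1=\|\lambda\|_1\le W$. A \emph{pass} is one iteration of the loop in \textsc{Mean}. In \textsc{Interval} we always have $\sigma\ge\zeta\ge W^{-1/2}$, and $\sigma$ is halved only if it started at $1$. So a query makes at most $L+2\le W$ calls to \textsc{Mean}. Each pass either returns or updates, so there are at most $2W^2$ passes in total.

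At the end of a given pass, let $k_{d,\ell}$ be the number of updates made so far to tracker $(d,\ell)$. Put $k_{d,0}=k_{d,L+1}=0$ and $w_{d,L+1}=0$.

\begin{lemma}\label{lem:event}
The following event $E_0$ has probability at least $1-1/W$. At the end of every pass, for every label $(d,\ell)$ and every $f\in\{w_{d,\ell},w_{d,\ell+1},u_d\}$, inequality \eqref{eq:bern} holds with $N=N_{d,\ell}$ and $t=(k_{d,\ell}+k_{d,\ell+1}+1)\iota$.
\end{lemma}
\begin{proof}
Fix $b=(d,\ell)$, and condition on $\omega_0$ and on all $\omega_{b'}$ with $b'\ne b$. Only the trackers $(d,\ell)$ and $(d,\ell+1)$ read $\Nh_b$. A \emph{record} is a list of updates to these trackers, each given by its pass, its tracker and its sign. There are at most $(8W^2)^k$ records of length $k$.

Given a record, we replay the interaction without $\omega_b$. In a listed pass, we make the listed update. In any other pass, we follow the algorithm with $e_{d,\ell}$ and $e_{d,\ell+1}$ set to zero. The predictions $y_{b'}$ use no data. By (C1) and (C2), the queries and the other observed histograms can be computed within the replay. So every vector in the replay is independent of $N_b$. For the true record up to a given pass, induction shows that the replay agrees with the true run through that pass.

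Apply \eqref{eq:bern} with $t=(k+1)\iota$ to each record of length $k$, each pass and each of the three vectors. There are $L^2\le W^2$ labels, so the total failure probability is at most
\[
12W^4\sum_{k\ge0}(8W^2)^ke^{-(k+1)\iota}\le24W^{-6}\le1/W.\qedhere
\]
\end{proof}

Call $\textsc{Mean}(j,f,\sigma)$ \emph{admissible} if it belongs to a $\kappa$-clean query, $\|f\|_\infty\le1$, $q_jf^2\le\sigma^2$, and $\sigma\ge(\kappa+1)\zeta$, where $\zeta=5L^2/(\alpha\sqrt{n_j})$. Since $\alpha^2\le\theta$, an admissible call has
\begin{equation}\label{eq:adm}
\ip{\lambda,u^2}\le\alpha^2,\qquad \|u\|_\infty\le\theta/(\kappa+1),\qquad |\ip{\Nh_b-N_b,u_d}|\le\tfrac12\quad\text{for all }b,d .
\end{equation}
The next two lemmas concern the end of a pass such that all calls so far, including the current one, are admissible.

\begin{lemma}\label{lem:tracker}
If $k=k_{d,\ell}\ge1$, then $w=w_{d,\ell}$ satisfies
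\[
k\le\ip{N_{d,\ell}-N_{d,\ell-1},w},\qquad \ip{\lambda,w^2}\le2c_0^2k/\iota,\qquad \|w\|_\infty\le\sqrt2\,c_0/\iota .
\]
\end{lemma}
\begin{proof}
For scalars $w$ and $G\ge g_0$, and $Z\sim\mathcal N(0,1/g_0)$,
\[
\sqrt{g_0/G}\,e^{w^2/(2G)}=\E\exp\big(Zw-Z^2(G-g_0)/2\big).
\]
Since $\cosh x\le e^{x^2/2}$, the average of $\Psi(w\pm u_d,G+u_d^2)$ over the two signs is at most $\Psi(w,G)$. Hence an update with sign $\tau$ increases $\Psi$ by at most $\tau y_b$. By the update rule and \eqref{eq:adm},
\[
\tau y_b\le\ip{N_{d,\ell}-N_{d,\ell-1},\tau u_d}-2 .
\]
The potential starts at $1$. Summing over the $k\le W$ updates gives
\[
k+\Psi(w,G)\le\ip{N_{d,\ell}-N_{d,\ell-1},w}\le2W\cdot W\theta\le W^2 .
\]
This proves the first claim.

A point leaves $\cX_d$ once $G(x)>\theta^2$, so $G\le2\theta^2$. The bound on $\Psi$ then gives $e^{w(x)^2/(2G(x))}\le|\cX|W^2\sqrt{2W}\le W^4$. Thus $w^2\le\iota G\le2\iota\theta^2$, which is the third claim. The second follows from $\ip{\lambda,G}\le Wg_0+k\alpha^2\le2k\alpha^2$.
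\end{proof}

\begin{lemma}\label{lem:decay}
On $E_0$, fewer than $W$ updates have been made, $k_{d,L}=0$ for all $d$, and $\lambda(\cX_{L+1})\le1$.
\end{lemma}
\begin{proof}
Fix a stage $d$ and drop it from the subscripts. Put $\bar k_\ell=k_{\ell-1}+k_\ell+k_{\ell+1}$, and suppose $k_\ell\ge1$. For each batch $\ell'\in\{\ell-1,\ell\}$ with $\ell'\ge1$, the event $E_0$ applies to $w_\ell$ with $t\le2\bar k_\ell\iota$. By Lemma~\ref{lem:tracker},
\begin{equation}\label{eq:noise}
|\ip{N_{\ell'}-\lambda,w_\ell}|\le2\sqrt2\,c_0\bar k_\ell+4\sqrt2\,c_0\bar k_\ell\le\bar k_\ell/20 .
\end{equation}
For $\ell\ge2$ the mean $\lambda$ cancels in $N_\ell-N_{\ell-1}$, so $k_\ell\le\bar k_\ell/10$. That is, $9k_\ell\le k_{\ell-1}+k_{\ell+1}$, and this also holds when $k_\ell=0$. Backward induction from $k_{L+1}=0$ gives $k_\ell\le k_{\ell-1}/8$ for all $\ell\ge2$.

Let $M_d$ be the $\lambda$-mass of the points that have ever been in $\cX_d$. The vector $w_1$ is supported on these points. By Lemma~\ref{lem:tracker}, \eqref{eq:noise} and Cauchy--Schwarz,
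\[
k_1\le\ip{\lambda,w_1}+\tfrac9{160}k_1\le\sqrt{2c_0^2M_dk_1/\iota}+\tfrac9{160}k_1 .
\]
Therefore $\sum_\ell k_\ell\le\frac87k_1\le3c_0^2M_d/\iota$. In particular $k_1<W/8$, so $k_L<W8^{-L}\le1$.

A point that moved to $\cX_{d+1}$ has $G_\ell(x)-g_0>\theta^2/2$ for some $\ell$. Also $\ip{\lambda,G_\ell-g_0\bm1}\le k_\ell\alpha^2$. Hence
\[
M_{d+1}\le\frac{2\alpha^2}{\theta^2}\sum_\ell k_\ell=2\iota\sum_\ell k_\ell\le6c_0^2M_d\le M_d/2 .
\]
Since $M_1\le W$, we get $M_{L+1}\le1$. The total number of updates is at most $6c_0^2W/\iota<W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Assume $E_0$. Consider a call to \textsc{Mean} such that it and all earlier calls are admissible. By Lemma~\ref{lem:decay} it returns without aborting. In its last pass all $|e_b|\le3$, so \eqref{eq:adm} and telescoping give $|\sum_\ell y_{d,\ell}-\ip{N_{d,L},u_d}|\le4L$. Since $k_{d,L}=0$, the event $E_0$ gives $|\ip{N_{d,L}-\lambda,u_d}|\le\sqrt{2\iota}\,\alpha+2\iota\theta\le1$. The points of $\cX_{L+1}$ contribute at most $1$ to $\ip{\lambda,u}$ in absolute value. Thus
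\[
\Big|\sum_by_b-\ip{\lambda,u}\Big|\le L(4L+1)+1\le5L^2,
\qquad\text{that is,}\qquad |\textsc{Mean}(j,f,\sigma)-q_jf|\le\zeta\sigma .
\]

We now show by induction that all calls are admissible. Write $q=q_j$. The invariant is that each iteration of \textsc{Interval} begins with $q(v-c)^2\le\sigma^2$ and $\sigma\ge(\kappa+1)\zeta$. It holds in the first iteration.

Under the invariant the first call is admissible, so the new center has $|c-qv|\le\zeta\sigma$. An interval returned in this iteration therefore contains $qv$. If Line~\ref{line:first} does not return, then $\sigma\le1$ and $\zeta\le\sigma/50$. In that case
\[
q(v-c)^4\le q(v-c)^2\le\Var_q(v)+\zeta^2\sigma^2\le4\sigma^2 .
\]
So the call in Line~\ref{line:second} is admissible, and its error is at most $2\zeta\sigma\le\sigma^2/25$. If that line does not return, then $q(v-c)^2\le\sigma^2/8+\sigma^2/25\le(\sigma/2)^2$, and the invariant continues to hold. If it returns, then $\Var_q(v)\ge(\frac18-\frac1{25}-\frac1{2500})\sigma^2\ge\sigma^2/16$.

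At either return we thus have $\sigma\le4\sqrt{\Var_q(v)}+50(\kappa+1)\zeta$. The length is $2\zeta\sigma$ and $100\zeta^2=\Lambda/n_j$, which gives the stated bound.
\end{proof}

\section{Proof for Section~\ref{sec:main} -- Learning without Resets}\label{app:main}

In the analysis we let Algorithm~\ref{alg:main} run until it halts, even if this takes more than $T$ steps.

\subsection{The law of the loops}
Fix the policy $\pi$ and the sizes $(n_z)$ of one segment, and condition on its skeleton $\mathsf e_1,\dots,\mathsf e_k$. Let $F_i=\{y_1,\dots,y_{i-1}\}$. The segments with this skeleton are exactly the concatenations $\cL_1\mathsf e_1\cdots\cL_k\mathsf e_k$, where $\cL_i$ is a possibly empty walk from $y_i$ to $y_i$ that has no ring and avoids $F_i$.

Let the \emph{weight} of a walk be the product of the probabilities of its steps. The probability of a segment is its weight. So the loops $\cL_i$ are conditionally independent, and each has probability proportional to its weight.

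Let the \emph{$i$-th killed chain} follow $\pi$ and $P$, and die when a step rings or when it is in $F_i$. Fix a row $z$, and call a non-ringing step from $z$ a \emph{$z$-step}. A step that enters $F_i$ counts as taken. For the $i$-th killed chain started at $s$, define
\[
h_i(s)=\Pr(\text{it visits }y_i\text{ at some time}\ge0),\qquad f_i(s)=\Pr(\text{it takes a $z$-step}).
\]
Put $\Gamma_i=1/(1-P_zf_i)$. This is also defined for $i=k+1$. Since $f_i\le1-1/n_z$, we have $1\le\Gamma_i\le n_z$. The expected number of $z$-steps of the killed chain from $s$ is $f_i(s)\Gamma_i$.

The total weight of the ring-free walks from $s$ to $y_i$ that avoid $F_i$ equals $h_i(s)$ times a constant, namely their total weight for $s=y_i$. Hence $\cL_i$ is a Markov chain with the following two properties.
\begin{itemize}
\item[(a)] Given that its next step is a $z$-step, the next state has law $P'_{i,z}(s')=P_z(s')h_i(s')/P_zh_i$.
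\item[(b)] From state $s$, its expected number of remaining $z$-steps is $f_i(s)\Gamma_i\,P_zh_i/h_i(s)$.
\end{itemize}
(If $P_zh_i=0$, the loop has no $z$-step. It visits only states with $h_i>0$.)

We generate the next state of each $z$-step of $\cL_i$ from a fresh sample of $P_z$, by a maximal coupling of $P_z$ and $P'_{i,z}$. The step is a \emph{mismatch} if the two states differ.

\begin{lemma}\label{lem:loop}
Fix a row $z$ and condition on the skeleton. The expected number of mismatches at $z$ in the segment is at most $\log n_z$. From any point of a loop, the expected number of mismatches at $z$ in the rest of that loop is at most $1$.
\end{lemma}
\begin{proof}
One way to visit $y_i$ is to take a $z$-step and to visit $y_i$ afterwards. By the strong Markov property,
\begin{equation}\label{eq:hf}
h_i(s)\ge f_i(s)\,P_zh_i\qquad\text{for all }s .
\end{equation}
So $\min\{P_z(s'),P'_{i,z}(s')\}\ge P_z(s')f_i(s')$, and a $z$-step is a mismatch with probability at most $1-P_zf_i=1/\Gamma_i$. By (b), the expected number of mismatches in the rest of $\cL_i$ from state $s$ is at most $f_i(s)P_zh_i/h_i(s)$. By \eqref{eq:hf} this is at most $1$, which is the second claim.

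For the whole loop we take $s=y_i$, and the bound becomes $f_i(y_i)P_zh_i$. To sum it over $i$, start the $i$-th killed chain from the law $P_z$. Its expected number of $z$-steps is $\Gamma_iP_zf_i=\Gamma_i-1$. The $z$-steps before its first visit to $y_i$ are those of the $(i+1)$-th killed chain, so they contribute $\Gamma_{i+1}-1$. The later ones contribute $(P_zh_i)f_i(y_i)\Gamma_i$. Therefore
\[
f_i(y_i)\,P_zh_i=1-\frac{\Gamma_{i+1}}{\Gamma_i}\le\log\frac{\Gamma_i}{\Gamma_{i+1}} .
\]
The sum over $i$ telescopes and is at most $\log\Gamma_1\le\log n_z$.
\end{proof}

\subsection{Validity of the intervals}

\begin{lemma}\label{lem:valid}
With probability at least $1-3/W$, Algorithm~\ref{alg:main} does not halt during the first $T$ steps, and every interval it computes satisfies
\begin{equation}\label{eq:valid}
P_zV\in I_z(V),\qquad |I_z(V)|\le\eta\Var_zV+(B-1)/n_z .
\end{equation}
\end{lemma}
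\begin{proof}
\emph{Step 1: conditions (C1) and (C2).}
We build a process with the same law as the run. Let $\omega_0$ be a sequence of independent uniform variables. Let $\omega_b$ consist of another such sequence and, for each row $z$ and each $n\in\{2,4,\dots\}$, an infinite stack of independent samples from $P_z$. The first $n$ entries of stack $(b,z,n)$ are the clean samples of source $(z,n)$.

For each segment, we first use $\omega_0$ to draw the label $b$ and the skeleton, from their law given the policy, the sizes and the first state. We then use $\omega_b$ to draw the loops step by step. Each $z$-step is coupled with the next unread entry of stack $(b,z,2n_z)$. Unread entries are independent of everything generated so far, so the law of the run is correct.

The counters, the sizes and the first state of each segment are determined by the earlier skeletons. The model and the policy are determined by these and by the earlier intervals. By induction, all labels, skeletons, policies and queries are functions of $\omega_0$ and the earlier intervals. This is (C1). The buffers with label $b$ depend in addition only on $\omega_b$. This is (C2).

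\emph{Step 2: few mismatches.}
Fix a row. There are at most $J$ segments. By Lemma~\ref{lem:loop}, at any point of the construction the expected number of future mismatches at this row is at most $1+J\log T\le J\iota$. By Lemma~\ref{lem:tail}, every row has at most $3J\iota^2$ mismatches, except with probability $SA2^{-\iota}\le1/W$.

\emph{Step 3: enough samples.}
Fix a row $z$, a size $n\in\{1,2,4,\dots\}$ with $n\le T$, and a label $b$. Consider a segment that begins with $n_z=n$, and let $\nu$ be its number of visits to $z$. Let $X$ indicate that it ends with a ring at $z$, and let $Y=\bm1\{\text{its label is }b\}\min\{1,\nu/n\}$. For other segments put $X=Y=0$.

Conditionally on the earlier segments, $\E X=\E\nu/n$. Each visit rings with probability $1/n$, so $\Pr(\nu\ge j+n)\le e^{-1}\Pr(\nu\ge j)$ for $j\ge1$. Summing over $j$ gives $\E\nu\le2\,\E\min\{\nu,n\}$. The label is independent of the segment, so $\E X\le2L^2\E Y$.

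When $n_z$ doubles from $n$, we have $\sum X=R=25L^2\iota$. Lemma~\ref{lem:comp} then gives $\sum Y\ge2$, so the segments with label $b$ have visited $z$ at least $2n$ times at this size. This holds for all $(z,n,b)$, except with probability $2W^3e^{-\iota}\le1/W$. Each skeleton contains at most one of these visits. So the buffer has at least $2n-J$ entries.

\emph{Step 4: the intervals.}
By Steps 2 and 3, each observed histogram is within $6J\iota^2+J\le\kappa$ of the clean one in $\ell_1$. So all queries are $\kappa$-clean. On the event of Theorem~\ref{thm:est}, Telescope does not abort, $P_zV\in I_z(V)$, and
\[
|I_z(V)|\le\sqrt{\frac{\Lambda\Var_zV}{n_z}}+\frac{2\Lambda(\kappa+1)}{n_z}
\le\eta\Var_zV+\frac{\Lambda}{n_z}\Big(\frac1{4\eta}+2\kappa+2\Big).
\]
Since $\eta\le1/8$, this gives \eqref{eq:valid}. For $n_z=1$, \eqref{eq:valid} is trivial.

\emph{Step 5: halting.}
Each projection set is convex and contains $P_z$. A projection moves $\Ph_z$ by at least $1/(2T\sqrt S)$ in Euclidean norm, because $\|V\|_2\le2\sqrt S$. So it lowers $\|\Ph_z-P_z\|_2^2$ by at least $1/(4ST^2)$. This quantity starts at no more than $2$, so a row is projected at most $8ST^2$ times. There are thus at most $8S^2AT^2+SA\log_2T+1$ planner calls, each followed by at most $mSA$ queries. The total is below $W$.

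The algorithm can therefore halt only when a size doubles from $n$ to $2n>T$. By Step 3 this takes at least $2n>T$ steps.
\end{proof}

\subsection{From intervals to equilibrium gaps}
This subsection covers both models. In a discounted game we divide the rewards by $H$, and read the discount as termination with probability $1-\gamma$ after each step. A \emph{position} $o$ is a state in a discounted game, and a reachable pair (state, step) in an episodic game. In both cases all values and action values at positions lie in $[0,1]$.

\begin{definition}
A policy $\pi$ is \emph{certified} if there are functions $Q_i(o,\bm a)\in[0,2]$, with $V_i=\D_\pi Q_i$, such that each $\pi(\cdot|o)$ is an equilibrium of $(Q_i(o,\cdot))_{i\in[m]}$, and for all $i,o,\bm a$,
\begin{equation}\label{eq:cert}
\min\{1,\;r+\E Y-\eta\Var Y\}\le Q_i(o,\bm a)\le r+\E Y+\eta\Var Y+3B/n_z .
\end{equation}
Here $z$ is the row of $(o,\bm a)$ and $r$ is player $i$'s reward. The random variable $Y$ is $V_i$ at the next position, with $Y=0$ on termination.
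\end{definition}

Let $\rho(o)$ be the probability that a play of $\pi$ from $o$ rings before it terminates.

\begin{lemma}\label{lem:cert}
If $\pi$ is certified, then $\gap(\pi,o)\le12\eta+7B\rho(o)$ at every position $o$.
\end{lemma}
\begin{proof}
Fix a player, drop its index, and let $\pi'=\phi\diamond\pi$ be one of its deviations.

\emph{The deviation.}
The function $\psi(v)=v-\eta v^2$ is concave, and $1-4\eta\le\psi'\le1$ on $[0,2]$. Also $\E\psi(Y)=\psi(\E Y)-\eta\Var Y$. If $Q(o,\bm a)<1$, then \eqref{eq:cert} and the mean value theorem give
\[
\psi(Q)\ge\psi(\E Y)+(1-4\eta)r-\eta\Var Y=(1-4\eta)r+\E\psi(Y).
\]
If $Q(o,\bm a)\ge1$, then $\psi(Q)\ge1-\eta\ge(1-4\eta)Q^{\pi'}(o,\bm a)$, where $Q^{\pi'}$ is the true action value. The equilibrium condition and Jensen's inequality give $\psi(V)\ge\psi(\D_{\pi'}Q)\ge\D_{\pi'}\psi(Q)$.

So the bounded function $\big((1-4\eta)V^{\pi'}-\psi(V)\big)_+$, taken to be zero on termination, is at most its own expectation after one step of $\pi'$. Play terminates almost surely, so this function is zero. Hence $V^{\pi'}\le V+4\eta$.

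\emph{The policy itself.}
The function $\chi(v)=v+2\eta v^2$ is convex. On $[0,2]$ it satisfies $1\le\chi'\le1+8\eta\le2$ and $\chi\le3$. Also $\E\chi(Y)=\chi(\E Y)+2\eta\Var Y$. By \eqref{eq:cert},
\[
\chi(Q)\le(1+8\eta)r+\E\chi(Y)+\frac{6B}{n_z}\le(1+8\eta)r+\Big(1-\frac1{n_z}\Big)\E\chi(Y)+\frac{7B}{n_z}.
\]
Jensen's inequality gives $\chi(V)\le\D_\pi\chi(Q)$. We unroll this recursion until the first ring or termination. Rewards are nonnegative, so
\[
V\le\chi(V)\le(1+8\eta)V^\pi+7B\rho\le V^\pi+8\eta+7B\rho .
\]
The two bounds together prove the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Assume the event of Lemma~\ref{lem:valid}. We first check that every policy returned by \textsc{Plan} is certified by its values in the optimistic game. These satisfy
\[
Q_i(z)=y+\varepsilon_z(2-y),\qquad y=r+\gamma\Ph_zV_i\in[0,2],\qquad r=r_i(z)/H .
\]
We have $\E Y=\gamma P_zV_i$ and $\Var Y\ge\gamma\Var_zV_i$. The stopping rule of \textsc{Plan}, \eqref{eq:valid} and $n_z\le T$ give
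\[
|y-r-\E Y|\le\eta\Var Y+B/n_z .
\]
The upper bound in \eqref{eq:cert} follows from $Q_i(z)\le y+2B/n_z$. For the lower bound, note that $Q_i(z)\ge1$ if $y\ge1$ or $\varepsilon_z=1$. Otherwise $Q_i(z)\ge y+B/n_z\ge r+\E Y-\eta\Var Y$.

In the original reward scale, Lemma~\ref{lem:cert} now gives
\begin{equation}\label{eq:step}
\gap(\pi_t,s_t)\le H(12\eta+7B\rho_t),\qquad \rho_t=\E[\gamma^{\tau(t)-t}\mid\cF_t].
\end{equation}
Here $\tau(t)\ge t$ is the time of the next ring, and $\cF_t$ is the actual history before $\bm a_t$ is drawn. After the algorithm halts we put $\rho_t=0$.

The sum of $\gamma^{\tau(t)-t}$ over one segment is at most $H$, and there are at most $J$ segments. So $\E[\sum_{t'>t}\rho_{t'}|\cF_t]\le HJ$ for all $t$. By Lemma~\ref{lem:tail}, except with probability $1/W$,
\[
\sum_t\rho_t\le3HJ\iota=\cO(HSA\iota^5).
\]
The total failure probability is at most $4/W\le p$. Since $B=\cO(\iota^6/\eta+SA\iota^{12})$, summing \eqref{eq:step} gives
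\[
\Reg(T)\le\cO\big(\eta HT+\iota^{11}H^2SA/\eta+\iota^{17}H^2S^2A^2\big).
\]
This proves the first claim when $\eta<1/8$. When $\eta=1/8$, the claim follows from $\Reg(T)\le HT\le8\iota^6\sqrt{H^3SAT}$.

For the second claim, \eqref{eq:step} shows that a step with gap above $\epsilon$ has $\rho_t>\epsilon/(14HB)$. There are at most $14HB\sum_t\rho_t/\epsilon$ such steps. \qed

\subsection{Proof of Proposition~\ref{prop:lb}}
The states are $0,1,\dots,S-1$, and play starts at $0$. Let $\Delta=\frac1{24}\sqrt{HSA/T}$, which is at most $1/2$ for large $T$. State $0$ has reward $0$, and is left with probability $1/H$ for a uniformly chosen other state. A state $s\ge1$ has reward $1$, and is left for state $0$ with probability $1/H$. Under one special action $a_s$ this probability is $(1-\Delta)/H$ instead. The special actions are independent and uniform.

If a stationary policy leaves $s\ge1$ with probability $x$, then
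\[
V^\pi(s)=V^\pi(0)+\frac{1-V^\pi(0)/H}{1/H+\gamma x}.
\]
The right side increases with $V^\pi(0)$, and $V^\pi(0)\le H/2$ for every policy. Comparing with the optimal policy gives $\gap(\pi,s)\ge H\Delta(1-\pi(a_s|s))/16$. It therefore suffices to show that non-special actions are played $\Omega(T)$ times in expectation at states $s\geq 1$.

Fix $s\ge1$ and the special actions of the other states. Let $\Pr_a$ be the law of the run when $a_s=a$, and let $\Pr_0$ be its law when $s$ has no special action. Let $\nu$ be the number of visits to $s$, and let $\nu_a$ count those at which $a$ is played.

State $s$ is entered with probability at most $1/(H(S-1))$ per step, and a stay has mean at most $2H$. So $\E_0\nu\le4T/S$. A cycle through state $0$ has mean length at most $3H$, and spends on average at least $H/(S-1)$ steps at $s$. Comparing the stays with independent geometric variables, the law of large numbers gives $\Pr_0(\nu\ge T/(4S))\ge1/2$ for large $T$, uniformly over algorithms.

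Let $E_a=\{\nu\ge T/(4S),\ \nu_a\le\nu/2\}$. At most one action has $\nu_a>\nu/2$, so the average of $\Pr_0(E_a)$ over $a$ is at least $1/4$. By the chain rule, $\mathrm{KL}(\Pr_0\|\Pr_a)\le4\Delta^2\E_0\nu_a/H$, whose average over $a$ is at most $1/36$. By Pinsker's inequality, the average of $\Pr_a(E_a)$ is at least $1/8$. So non-special actions are played at $s$ at least $T/(64S)$ times in expectation. Summing over $s$ gives expected regret $\Omega(H\Delta T)=\Omega(\sqrt{H^3SAT})$. \qed

\section{Proof for Section~\ref{sec:epi} -- Episodic Markov Games}\label{app:epi}

\subsection{Proof of Theorem~\ref{thm:epi}}
We follow the proof of Lemma~\ref{lem:valid}. The labels and the episodes with label $0$ are drawn from $\omega_0$. An episode with label $b\ne0$ draws its actions from $\omega_b$, and reads each transition from row $z$ directly off stack $(b,z,2n_z)$. The initial states are fixed in advance, and only episodes with label $0$ change the counters. So (C1) and (C2) hold, and there are no mismatches.

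Fix $(z,n,b)$, and consider an episode that begins with $n_z=n$ and visits $z$ exactly $\nu$ times. Let $X$ indicate that it increments $c_z$, and let $Y=\bm1\{\text{its label is }b\}\min\{1,\nu/n\}$. Conditionally on the earlier episodes,
\[
\E X\le\frac{\E\min\{1,\nu/n\}}{L^2+1}=\E Y .
\]
By Lemma~\ref{lem:comp} and a union bound, except with probability $1/W$, every buffer of $z$ has at least $2n$ entries whenever $n_z$ doubles from $n$. Then the observed histograms equal the clean ones, and no size exceeds $T$. The number of queries is at most $(1+SA\log_2T)\,mSAH\le W$. So Theorem~\ref{thm:est} with $\kappa=0$ gives \eqref{eq:valid}, and the algorithm does not halt.

By \eqref{eq:valid}, the functions in \eqref{eq:vi} satisfy \eqref{eq:cert}. Lemma~\ref{lem:cert} gives
\begin{equation}\label{eq:epi}
\gap(\pi^k,s_1^k)\le12\eta+7\Lambda\rho_k/\eta ,
\end{equation}
where $\rho_k$ is the probability that a play of $\pi^k$ from $s_1^k$ rings, under the sizes of episode $k$. (We put $\rho_k=0$ after halting.) Episode $k$ increments a counter with conditional probability $\rho_k/(L^2+1)$, and there are at most $J$ increments. By Lemma~\ref{lem:tail}, except with probability $1/W$,
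\[
\sum_k\rho_k\le3(L^2+1)J\iota=\cO(SA\iota^7).
\]
Hence $\Reg(K)\le12\eta K+\cO(SA\iota^{13}/\eta)$. This proves the theorem when $\eta<1/8$. Otherwise $\Reg(K)\le K\le8\iota^7\sqrt{SAK}$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Take the pairs $(s,h)$ as states, and divide the rewards by $H$. The new game has $\cO(SH)$ states, a stationary kernel and total reward at most $1$. Theorem~\ref{thm:epi} gives regret $H\cdot\tlO(\sqrt{SHAK})$, which is the first claim.

For the second claim, let $\bar\rho=\frac1K\sum_k\rho_k=\tlO(SHA/K)$. Choose $\lceil\log_2(2/p)\rceil$ episodes independently and uniformly. By Markov's inequality, one of them has $\rho_k\le2\bar\rho$ with probability at least $1-p$. Replay each chosen policy $K$ times with the sizes of its episode, and output the one for which the fewest replays ring. By the Chernoff bound, the output has $\rho_k=\cO(\bar\rho+\iota/K)$ with probability at least $1-p$. By \eqref{eq:epi} and the choice of $\eta$, its gap in the original scale is $\tlO(\sqrt{H^3SA/K})$. Take $K=\tlO(H^3SA/\epsilon^2)$ and rescale $p$. \qed

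\end{document}
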